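# OPTIMAL FINITE-RANK IMPORTANCE SAMPLING FOR TAIL PROBABILITIES OF SMOOTH GAUSSIAN RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study importance sampling for the probability that a twice continuously differentiable, nondegenerate Gaussian field on the $d$-dimensional cube exceeds a high level. The variance is assumed to be either constant or maximized only in the interior. A sampler has rank $k$ if it is a mixture of laws, each obtained by fixing at most $k$ linear functionals of the field and shifting the mean. We show that samplers of rank $k\ge1$ can achieve asymptotically zero relative error if and only if $k\ge d-1$. The same threshold holds for rejection sampling with acceptance probability tending to one. For fields of constant variance we determine the best limiting relative variance and acceptance probability exactly, for every $d$ and $k$. For rank one in three dimensions they are $0.23\ldots$ and $\sqrt{2/(\pi e)}$.

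## 1 INTRODUCTION

Let $f$ be a centered Gaussian random field on $T=[0,1]^d$, with covariance $C(s,t)$ and with paths almost surely in $C^2(T)$. Write $M=M(f)=\max_T f$. We wish to estimate
$$w=w(b)=P(M>b)$$
and to sample from $P^*=P(\,\cdot\mid M>b)$, as $b\to\infty$. Both problems arise when a smooth image is tested for a signal by thresholding.

Normalize the maximal variance to be one, and let $S=\{t:C(t,t)=1\}$. We assume the following throughout.

- **(A1)** The matrix $\Lambda(t)=\operatorname{Cov}(\nabla f(t))$ is nonsingular for $t\in S$.
- **(A2)** $C(s,t)<1$ for distinct $s,t\in S$.
- **(A3)** Either $S=T$, or $S$ lies in the interior of $T$.

For a nondegenerate Gaussian vector, (Adler, Blanchet, and Liu 2008) choose a coordinate at random and condition it to exceed $b$. They prove that the relative error of the resulting estimator tends to zero, and that the acceptance probability of the associated rejection sampler tends to one. They leave the extension to random fields open.

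Later work on fields obtained bounded relative error. This was done for smooth homogeneous fields in (Adler, Blanchet, and Liu 2012), and for a wide class of Hölder fields in (Li and Liu 2015). See also (Li and Xu 2018) and, for unions of events, (Owen, Maximov, and Chertkov 2019). These samplers change the law of one randomly chosen value and keep the conditional law of everything else. We ask whether vanishing error can be recovered by a better choice of points, weights and levels, or by controlling $k$ linear functionals in place of one. We call such samplers rank $k$ samplers.

Our contributions are as follows. First, under (A1)–(A3), rank $\max(1,d-1)$ is enough for both of the finite-dimensional conclusions (Theorem 6). In the plane, the main step is to condition the field at a random point to lie just *below* $b$. Second, no sampler of rank $k\le d-2$ achieves either conclusion, whatever functionals and mixing distribution it uses (Theorem 8). Third, for constant variance we find the optimal limiting second moment and acceptance probability for every rank (Theorem 9). They depend only on $d-k$.

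The mechanism is simple. To leading order, the rescaled overshoot $b(M-b)$ depends on $d+1$ Gaussian coordinates, namely the value and the gradient near the peak. A sampler of rank $k$ leaves at least $m=d+1-k$ of them free. For constant variance, these add an independent $\chi_m^2/2$ variable to the overshoot. Under $P^*$ the overshoot is asymptotically $\chi_2^2/2$, and this can be matched only if $m\le2$.

Several ingredients are not new. The paraboloid shape of high peaks is classical (Lindgren 1972, Adler 1981); see (Cheng, He, and Shi 2026) for refinements. Derivatives at a random point enter the change of measure of (Liu and Xu 2014) for exponential integrals. Level points with a vanishing partial derivative appear in the record method of (Mercadier 2006). For finite-dimensional events with one nondegenerate dominating point, proposals that follow the curved boundary, with no restriction on rank, are studied in (Li, Reimann, Schorlepp, and Stadler 2026) and (Wang, Katsevich, and Tong 2026).

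Our statements concern the continuous field, and we do not analyze the cost of discretization. The lower bounds apply to likelihood ratio estimators and rejection samplers of a given rank, and not to arbitrary algorithms.

Section 2 defines rank and the efficiency criteria. Section 3 describes the field at high levels. Section 4 constructs the samplers, Section 5 proves the lower bounds, and Section 6 gives two examples.

## 2 IMPORTANCE SAMPLERS OF FINITE RANK AND THEIR EFFICIENCY

Let $\|\cdot\|$ be the norm of $C^2(T)$, the largest supremum of a partial derivative of order at most two. Choose an orthonormal basis $(Z_i)$ of the closed linear span of the $f(t)$ in $L^2(P)$. This gives a finite or infinite expansion
$$f=\sum_i Z_i\sigma_i ,$$
whose partial sums $f_n$ satisfy $E\|f-f_n\|\to0$ by martingale convergence.

Regard $\sigma(t)=(\sigma_i(t))$ as a vector in $\ell^2$. For $v\in\ell^2$ put
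$$Jv=\langle v,\sigma(\cdot)\rangle=E[\langle v,Z\rangle f].$$
Since $E\|f\|^2<\infty$, the map $J:\ell^2\to C^2(T)$ is bounded. We write $C_t=C(\cdot,t)=J\sigma(t)$.

For a subspace $V$ with orthonormal basis $v_1,\dots,v_j$, let
$$f^V=f-\sum_{i\le j}\langle v_i,Z\rangle Jv_i .$$
This field is independent of the variables $\langle v_i,Z\rangle$, and so $E\|f^V\|\le E\|f\|$.

**Definition 1** *A law $Q$ on $C^2(T)$ is a sampler of rank $k$ if it is a mixture of the laws of $h+f^V$, over functions $h\in C^2(T)$ and subspaces $V$ of dimension at most $k$.*

The mixing distribution is arbitrary and may depend on $b$ and on $C$. Conditioning on any event determined by $k$ linear functionals gives a sampler of rank $k$. Rank one includes the samplers of (Adler, Blanchet, and Liu 2012) and (Li and Liu 2015), all mixtures of half-space conditionings, and all mixtures of mean shifts. Inflating the variances of finitely many $Z_i$ is a random mean shift, so both samplers of (Adler, Blanchet, and Liu 2008) are included.

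**Definition 2** *For a law $Q$, let*
$$R(Q)=E^Q\Big(\frac{dP^*}{dQ}\Big)^2,\qquad \alpha(Q)=\max\{\alpha\ge0: Q\ge\alpha P^*\},$$
*with $R(Q)=\infty$ unless $P^*\ll Q$. Let $R_k(b)$ be the infimum of $R(Q)$, and $\alpha_k(b)$ the supremum of $\alpha(Q)$, over all samplers of rank $k$.*

The estimator $L=I(M>b)\,dP/dQ$ has relative variance $R(Q)-1$. The number $\alpha(Q)$ is the best acceptance probability of a rejection sampler with proposal $Q$ and target $P^*$. The total variation distance $\Delta$ between $Q$ and $P^*$ satisfies
$$R(Q)\ge1+4\Delta^2,\qquad \alpha(Q)\le1-\Delta. \tag{1}$$

We now define the optimal constants. Let $Y_m=\chi_m^2/2$ and $p=m/2-1$. The density of $Y_m$ is $\gamma_m(x)=x^pe^{-x}/\Gamma(p+1)$ for $x\ge0$, and zero for $x<0$. For $m\ge2$ put
$$K_m(a)=\int_0^\infty\frac{e^{-2x}}{\gamma_m(x+a)}\,dx,\qquad \kappa_m=\min_{a\ge0}K_m(a),\qquad \beta_m=\max_x\gamma_m(x)=\gamma_m(p). \tag{2}$$

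We have $K_2(a)=e^a$, so $\kappa_2=\beta_2=1$, and the minimizer is $a_2=0$. For $m\ge3$ and $a>0$,
$$K_m'(a)=2K_m(a)-\frac1{\gamma_m(a)},\qquad K_m(a)\gamma_m(a)=\int_0^\infty e^{-x}(1+x/a)^{-p}\,dx .$$
The last integral increases strictly from $0$ to $1$ as $a$ runs over $(0,\infty)$. Hence $K_m$ has a unique minimizer $a_m>0$, at which the integral equals $1/2$, and
$$\kappa_m=\frac1{2\gamma_m(a_m)} .$$
From $1/(2\beta_m)\le\kappa_m\le K_m(p)$ and Stirling's formula we get $\beta_m\sim(\pi m)^{-1/2}$ and $\kappa_m\sim\sqrt{\pi m}/2$ as $m\to\infty$.

## 3 HIGH EXCURSIONS OF SMOOTH GAUSSIAN RANDOM FIELDS

We use three known results. Below, $\Phi$ is the standard normal distribution function.

**Theorem 3** *Let $(G_i)$ be a countable centered Gaussian family with variances at most $\varsigma^2$ and with $\mu=E\sup_i|G_i|<\infty$.*

*(a) (Borell 1975; Tsirelson, Ibragimov, and Sudakov 1976) For $y>0$, $P(\sup_i G_i>\mu+y)\le e^{-y^2/(2\varsigma^2)}$.*

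*(b) (Ehrhard 1983) The function $y\mapsto\Phi^{-1}(P(\sup_iG_i\le y))$ is concave.*

*(c) (Talagrand 1987, Theorem 2) There are variables $\xi_1,\xi_2,\dots$ in the closed linear span of the $G_i$, with $E\xi_j^2\le c_0\mu^2/\log(j+1)$ for a universal constant $c_0$, such that each $G_i$ equals $\sum_j\theta_{ij}\xi_j$ almost surely, where $\theta_{ij}\ge0$ and $\sum_j\theta_{ij}\le1$.*

Define the overshoot
$$X=b(M-b).$$
Let $q(b)=\Phi^{-1}(1-w(b))$. By (a) and the bound $w(b)\ge1-\Phi(b)$, we have $q(b)/b\to1$. By (b), the one-sided derivatives of $q$ then tend to one. Hence $-(\log w)'(b)\sim b$.

It follows that $w(b+x/b)/w(b)\to e^{-x}$ for every real $x$, and that this ratio is at most $e^{-x/2}$ for all $x\ge0$ once $b$ is large. Thus, for fixed $y$ and continuous $\phi$ of polynomial growth,
$$\frac{E[\phi(X);X>y]}{w}\longrightarrow\int_y^\infty\phi(x)e^{-x}\,dx. \tag{3}$$

Next put $A(t)=-\nabla^2C_t(t)=\Lambda(t)-\frac12\nabla^2|\sigma|^2(t)$. By (A3), on $S$ the variance $|\sigma|^2$ has zero gradient and a negative semidefinite Hessian. By (A1) and compactness, there is $\lambda\in(0,1]$ with
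$$\lambda A(t)\preceq\Lambda(t)\preceq A(t),\qquad t\in S. \tag{4}$$
If $S=T$, then $A=\Lambda$ and we take $\lambda=1$.

**Lemma 4** *There are $\eta_0,c_1>0$ with the following property. If $\|g/b-C_{t_0}\|\le\eta_0$ for some $t_0\in S$, then $g$ has a unique maximizer $t_g$, and*
$$g(t)\le M(g)-c_1b|t-t_g|^2,\qquad t\in T. \tag{5}$$
*If $g/b\to C_{t_0}$ in $C^2(T)$ along a sequence $b\to\infty$, then $t_g\to t_0$. If also $\operatorname{dist}(t_g,\partial T)\ge b^{-1/2}$, then for $t=t_g+A(t_0)^{-1/2}s/b$, locally uniformly in $s\in\mathbb R^d$,*
$$b\,(g(t)-M(g))\to-\tfrac12|s|^2,\qquad A(t_0)^{-1/2}\nabla g(t)\to-s. \tag{6}$$

**Proof.** By (A2), $C_{t_0}$ attains its maximum, one, only at $t_0$. Its Hessian there is $-A(t_0)$. By compactness there are $r,c>0$, independent of $t_0$, such that $\nabla^2C_{t_0}\preceq-cI$ within distance $r$ of $t_0$, and $C_{t_0}\le1-c$ elsewhere.

For small $\eta_0$ we therefore have $\nabla^2g\preceq-cbI/2$ on the first region, which is convex, and $g\le M(g)-cb/2$ on the second. This gives (5). Uniform convergence gives $t_g\to t_0$. At an interior maximizer $\nabla g(t_g)=0$, and Taylor's formula gives (6). ∎

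For numbers $\eta_b\to0$ to be chosen, define
$$\mathcal A_b=\Big\{g:\min_{t\in S}\|g/b-C_t\|\le\eta_b\Big\},\qquad \mathcal G_b=\{g\in\mathcal A_b:\operatorname{dist}(t_g,\partial T)\ge b^{-1/2}\}.$$
We identify these sets with the events that $f$ belongs to them.

For an event $B$, let $\bar P(B)$ be the infimum of $\sum_jP(U_j)$ over countable families of half-spaces $U_j=\{\langle v_j,Z\rangle>y_j\}$ that cover $B$ up to a null set. Then $\bar P$ is subadditive and $\bar P\ge P$.

**Lemma 5** *One can choose $\eta_b\to0$ and $c_2<\infty$ so that, for each fixed real $y$,*

*(i) $\bar P(\{M>b-1\}\setminus\mathcal A_b)=o(b^{-d}w)$;*

*(ii) $\bar P(\{X>y\}\setminus\mathcal G_b)=o(w)$;*

*(iii) $\bar P(X>y)\le(c_2e^{-y}+o(1))\,w$.*

**Proof.** Fix $\delta\in(0,1)$. Apply Theorem 3(c) to the derivatives of order at most two of $\pm(f-f_n)$ at rational points. If $n$ is large enough, depending on $\delta$, this gives
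$$\bar P(\|f-f_n\|>\delta b)\le\sum_{j\ge1}(j+1)^{-2b^2}=O(4^{-b^2}).$$
Let $z=(Z_1,\dots,Z_n,0,\dots)/b$. A finite net of the unit sphere in $\mathbb R^n$ covers $\{|z|>1+\delta\}$ by a fixed number of half-spaces, each of probability $1-\Phi((1+\delta/2)b)$. So the union of these two events has $\bar P=O(e^{-(1+\delta)b^2/2})=o(b^{-d}w)$.

Outside this union, suppose $f(t)>b-1$ and $b\ge1/\delta$. Then $\langle z,\sigma(t)\rangle\ge1-2\delta$, and consequently
$$|z-\sigma(t)|^2\le7\delta,\qquad |\sigma(t)|\ge1-3\delta,\qquad \|f/b-Jz\|\le\delta .$$
Given $\eta>0$, for small $\delta$ these inequalities force $\|f/b-C_{t'}\|\le\eta$ for some $t'\in S$. This proves (i) with any fixed $\eta$ in place of $\eta_b$, and hence with $\eta_b\to0$ slowly enough.

Let $T_b$ be the regular grid in $T$ of mesh $1/\lceil b\rceil$. On $\mathcal A_b$, (5) shows that at most $c(1+X-y)^{d/2}I(X>y)$ grid points have $f(t)>b+y/b$. Taking expectations, and using (i) and (3), we obtain
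$$\sum_{t\in T_b}P(f(t)>b+y/b)\le(c'e^{-y}+o(1))\,w, \tag{7}$$
with $c'$ independent of $y$.

Now let $t'$ be a grid point nearest to $t_f$. In each coordinate, either $t'$ and $t_f$ agree or the corresponding partial derivative vanishes at $t_f$. Since $\|f\|=O(b)$ on $\mathcal A_b$, Taylor's formula gives $f(t')\ge M-c_3/b$ there. Therefore $\{X>y\}\cap\mathcal A_b$ is covered by the half-spaces $\{f(t)>b+(y-c_3)/b\}$, $t\in T_b$. Together with (i) and (7), this proves (iii).

If $S$ is interior, then $\mathcal G_b=\mathcal A_b$ for large $b$, and (ii) follows from (i). If $S=T$, all terms in (7) are equal. To cover $\{X>y\}\cap(\mathcal A_b\setminus\mathcal G_b)$ we need only the grid points within $2b^{-1/2}$ of $\partial T$, and these form a vanishing fraction of $T_b$. This proves (ii). ∎

## 4 CONDITIONING BELOW THE LEVEL

Suppose first that $1\le k\le d-1$, so that $m=d+1-k\ge2$. Fix $\varepsilon\in(0,1)$ and $a\ge0$, with $a>0$ if $m>2$. Let $T_0$ be a compact neighborhood of $S$ in $T$ on which $A$ is positive definite. For $t\in T_0$, let $D(t)$ consist of the first $k-1$ coordinates of $A(t)^{-1/2}\nabla f(t)$, and define
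$$E_t=\Big\{D(t)\in(0,1)^{k-1},\quad a<b\,(b-f(t))-\tfrac12|D(t)|^2<a+\varepsilon\Big\}.$$
For $k=1$, this says that $f(t)$ lies between $b-(a+\varepsilon)/b$ and $b-a/b$.

Draw $\tau\in T_0$ with density proportional to $P(E_t)\sqrt{\det A(t)}$, and then draw $f$ conditionally on $E_\tau$. The resulting law $Q_0$ has rank $k$, and
$$\frac{dQ_0}{dP}=\frac N{EN},\qquad N=b^d\int_{T_0}I(E_t)\sqrt{\det A(t)}\,dt .$$
The constant $EN$ is an integral of $k$-dimensional Gaussian probabilities, so it can be computed without knowing $w$.

We claim that, for each $x_0<\infty$, uniformly on $\mathcal G_b\cap\{|X|\le x_0\}$,
$$N=\nu(X)+o(1),\qquad \nu(x)=(2\pi)^{m/2}\int_a^{a+\varepsilon}e^{x+y}\gamma_m(x+y)\,dy. \tag{8}$$
By compactness, it is enough to check this along sequences of paths with $f/b\to C_{t_0}$ and $X\to x$. Substitute $t=t_f+A(t_0)^{-1/2}s/b$, and write $s=(s',s'')\in\mathbb R^{k-1}\times\mathbb R^m$. By (5), only a bounded set of $s$ contributes. By (6), the indicator of $E_t$ converges, for almost every $s$, to the indicator of
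$$-s'\in(0,1)^{k-1},\qquad x+a<\tfrac12|s''|^2<x+a+\varepsilon .$$
The image of Lebesgue measure on $\mathbb R^m$ under $s''\mapsto|s''|^2/2$ has density $(2\pi)^{m/2}e^y\gamma_m(y)$. So this set has volume $\nu(x)$, and bounded convergence proves (8).

We next compute $EN$. We always have $N=O(b^d)$, and $N=0$ unless $X>-a-\varepsilon-k$. On $\mathcal A_b$, (5) gives $N\le c(1+|X|)^{d/2}$.

By Lemma 5(i), the complement of $\mathcal A_b$ contributes $o(w)$ to $EN$. So does $\mathcal A_b\setminus\mathcal G_b$, by Lemma 5(ii), (3) and the Cauchy–Schwarz inequality. By (3), the contribution of $\mathcal A_b\cap\{X>x_0\}$ is an arbitrarily small multiple of $w$ when $x_0$ is large. Therefore (8) and (3) yield
$$\frac{EN}w\longrightarrow\int_{\mathbb R}\nu(x)e^{-x}\,dx=(2\pi)^{m/2}\int_a^{a+\varepsilon}e^y\,dy\le(2\pi)^{m/2}\varepsilon e^{a+\varepsilon}.$$

The function $e^x\gamma_m(x)$ is nondecreasing, so $\nu(x)\ge(2\pi)^{m/2}\varepsilon e^{x+a}\gamma_m(x+a)$ for $x\ge0$. We conclude that, uniformly on $\mathcal G_b\cap\{0<X\le x_0\}$,
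$$w\,\frac{dQ_0}{dP}\ge(1-o(1))\,e^{-\varepsilon}e^X\gamma_m(X+a). \tag{9}$$

For $d=k=1$ we supply the missing dimension by an auxiliary variable $v\in\mathbb R$. Let
$$E_{t,v}=\{0<b(b-f(t))+v^2/2<\varepsilon\}.$$
Draw $(t,v)$ with density proportional to $P(E_{t,v})\sqrt{A(t)}$, and condition on $E_{t,v}$. This sampler has rank one, and $N$ now includes an integral over $v$. For each $t$ and each path, the set of admissible $v$ has length at most $2\sqrt{2\varepsilon}$, so the bounds on $N$ remain valid. The limiting set is $\{x<(s^2+v^2)/2<x+\varepsilon\}$. Hence (8) and (9) hold with $m=2$ and $a=0$.

Adding a small component to cover the remaining paths gives our first result.

**Theorem 6** *Assume (A1)–(A3). Let $k\ge1$ and $m=\max(2,d+1-k)$. Then*
$$\limsup_{b\to\infty}R_k(b)\le\kappa_m,\qquad \liminf_{b\to\infty}\alpha_k(b)\ge\beta_m .$$
*In particular, $R_k(b)\to1$ and $\alpha_k(b)\to1$ whenever $k\ge d-1$.*

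**Proof.** The classes of samplers increase with $k$, so we may assume $k\le\max(1,d-1)$. Choose $x_0>0$ with $c_2e^{-x_0}<\varepsilon/2$, and put
$$B=\{X>0\}\setminus(\mathcal G_b\cap\{X\le x_0\}).$$
By Lemma 5, for large $b$ the event $B$ is covered by half-spaces $U_j$ with $\sum_jP(U_j)\le\varepsilon w$. Let $Q_1$ be the mixture of the laws $P(\cdot\mid U_j)$ with weights proportional to $P(U_j)$. It has rank one, and $dQ_1/dP\ge1/(\varepsilon w)$ on $B$.

Take $Q=(1-\varepsilon)Q_0+\varepsilon Q_1$. Then $w\,dQ/dP\ge1$ on $B$, while (9) applies on the rest of $\{M>b\}$. Since $R(Q)$ is the $P^*$-expectation of $(w\,dQ/dP)^{-1}$, (3) gives
$$\limsup_{b\to\infty} R(Q)\le\frac{e^\varepsilon}{1-\varepsilon}K_m(a)+\varepsilon .$$
Since $e^x\gamma_m(x+a)\ge\gamma_m(a)$ for $x\ge0$, and $\gamma_m(a)\le1$, we also have
$$\liminf_{b\to\infty}\alpha(Q)\ge(1-\varepsilon)e^{-\varepsilon}\gamma_m(a).$$
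Choose $a=a_m$ in the first bound and $a=p$ in the second, and let $\varepsilon\to0$. ∎

If only the variance matters, $Q_1$ can be replaced by an explicit law. By Theorem 3(a), there is $c_4$ such that $P(\|f\|>c_4b)=o(w^2)$. On $\{M>b,\ \|f\|\le c_4b\}$, the grid argument of Lemma 5 gives a point of $T_b$ with $f(t)>b-c_5/b$. Let $Q_1$ be the average of $P$ and the mixture over these grid half-spaces.

By (7), $w\,dQ/dP\ge c\varepsilon$ on the last event, and $dQ/dP\ge\varepsilon/2$ everywhere. So $B$ contributes $O(e^{-x_0}/\varepsilon)+o(1)$ to $R(Q)$. Letting $x_0\to\infty$ and then $\varepsilon\to0$ gives the same bound $\kappa_m$. For $d\le2$, vanishing relative error is thus obtained by conditioning on at most one value of the field.

## 5 LOWER BOUNDS FOR ALL SAMPLERS OF A GIVEN RANK

We first show that, on the paths that matter, the overshoot under any sampler of rank $k$ behaves like a mixture of translates of $\lambda Y_m$. For a bounded function $\phi$ with positive and negative parts $\phi^\pm$, put
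$$\phi^*=\sup_{y\in\mathbb R}E\phi(y+\lambda Y_m).$$

**Lemma 7** *Let $1\le k\le d$ and $m=d+1-k$. Let $\phi$ be continuous with compact support. Then*
$$\limsup_{b\to\infty}\ \sup_Q\ E^Q\big[\phi^+(X)I(\mathcal G_b)-\phi^-(X)\big]\le\phi^*,$$
*where the supremum is over all samplers of rank $k$.*

**Proof.** Note that $\phi^*\ge0$. It is enough to consider a sequence $b\to\infty$ and unmixed laws $Q$, of $h_b+f^{V_b}$ say. We may pass to subsequences freely.

*Step 1: the free coordinates.* If $Q(\mathcal G_b)\to0$, there is nothing to prove. Otherwise, since
$$P(\|f^{V_b}\|>\sqrt b)\le E\|f\|/\sqrt b ,$$
the function $h_b/b$ is within $\eta_b+b^{-1/2}$ of $\{C_t:t\in S\}$ along a subsequence. So we may assume that $h_b/b\to C_{t_0}$ for some $t_0\in S$. Write $A=A(t_0)$ and $\Lambda=\Lambda(t_0)$.

Let $W$ be the span of $\sigma(t_0),\partial_1\sigma(t_0),\dots,\partial_d\sigma(t_0)$. The Gram matrix of these vectors is $\operatorname{diag}(1,\Lambda)$, so $\dim W=d+1$. We can therefore choose orthonormal vectors $v_1,\dots,v_m$ in $W\cap V_b^\perp$. They depend on $b$, and we may assume that they converge.

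Let $u=(Jv_1,\dots,Jv_m)$, and let $U$ be its $m\times d$ Jacobian at $t_0$. Orthonormality in $W$ means that
$$u(t_0)u(t_0)^\top+U\Lambda^{-1}U^\top=I_m. \tag{10}$$

Put $V'=V_b\oplus\operatorname{span}(v_1,\dots,v_m)$. Then
$$h_b+f^{V_b}=g+\xi\cdot u ,$$
where $g=h_b+f^{V'}$ is independent of $\xi\sim N(0,I_m)$. Moreover $\|g-h_b\|\le\sqrt b$ with probability tending to one. By conditioning on $g$, it suffices to prove the bound when $g=g_b$ is deterministic and $g_b/b\to C_{t_0}$. The overshoot is then $F_b(\xi)$, where
$$F_b(z)=b\,(M(g_b+z\cdot u)-b).$$

*Step 2: expansion of the maximum.* Fix $r<\infty$. If no $z$ with $|z|\le r$ has $g_b+z\cdot u\in\mathcal G_b$, then the expectation in the lemma is at most $\|\phi\|_\infty P(|\xi|>r)$. Otherwise choose such a point $z_b$. Let $\tilde g=g_b+z_b\cdot u$, and let $t_b$ be its maximizer.

For $|z|\le r$, set $\zeta=z-z_b$ and $t=t_b+A^{-1/2}s/b$. Consider
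$$b\,\big[\tilde g(t)-M(\tilde g)+\zeta\cdot(u(t)-u(t_b))\big].$$
This vanishes at $s=0$, and by (5) it is at most $-c|s|^2+c'|s|$. Its maximum is therefore attained in a bounded set of $s$. On such a set, by (6), it equals
$$-\tfrac12|s|^2+\zeta^\top UA^{-1/2}s+o(1).$$
Maximizing over $s$ gives, uniformly for $|z|\le r$,
$$F_b(z)=F_b(z_b)+b\,u(t_b)\cdot\zeta+\tfrac12\zeta^\top\Sigma\zeta+o(1),\qquad \Sigma=\lim UA^{-1}U^\top. \tag{11}$$

*Step 3: the two cases.* Suppose that $b|u(t_b)|\to\infty$. By (11), the event that $|\xi|\le r$ and $F_b(\xi)\in\operatorname{supp}\phi$ confines $b\,u(t_b)\cdot\xi$ to an interval of bounded length. Its probability tends to zero. The expectation is again at most $\|\phi\|_\infty P(|\xi|>r)+o(1)$.

Suppose instead that $b|u(t_b)|$ is bounded. Since $t_b\to t_0$, we have $u(t_0)\to0$. Then (10) and (4) give $\lambda I\preceq\Sigma\preceq I$. Completing the square in (11), we find $y_b\in\mathbb R$ and $\mu_b\in\mathbb R^m$ with
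$$F_b(z)=y_b+\tfrac12(z+\mu_b)^\top\Sigma(z+\mu_b)+o(1),\qquad |z|\le r.$$

After a rotation, this quadratic form at $z=\xi$ is a sum of $m$ independent variables of the form $\frac\theta2(\xi_1+\mu)^2$, each with $\theta\ge\lambda$. Such a variable has Laplace transform
$$(1+\theta x)^{-1/2}\exp\Big(-\frac{\mu^2\theta x}{2(1+\theta x)}\Big).$$
It is therefore infinitely divisible, with Lévy density
$$\Big(\frac1{2y}+\frac{\mu^2}{2\theta}\Big)e^{-y/\theta}\ \ge\ \frac1{2y}\,e^{-y/\lambda},\qquad y>0.$$
The right side is the Lévy density of $\lambda Y_1$. Hence the quadratic form is distributed as $\lambda Y_m$ plus an independent variable.

Since $\phi^+I(\mathcal G_b)-\phi^-\le\phi$ and $\phi$ is uniformly continuous, the expectation in the lemma is at most
$$\phi^*+2\|\phi\|_\infty P(|\xi|>r)+o(1).$$
This bound covers all the cases. Letting $r\to\infty$ completes the proof. ∎

For $m\ge3$ the density of $\lambda Y_m$ is continuous, whereas the limiting density of the overshoot under $P^*$ jumps at zero. This leads to the threshold.

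**Theorem 8** *Assume (A1)–(A3), and let $1\le k\le d-2$. There is $\Delta_0>0$ such that, for all large $b$, every sampler of rank $k$ is at total variation distance at least $\Delta_0$ from $P^*$. Consequently, for $k\ge1$,*
$$R_k(b)\to1\iff\alpha_k(b)\to1\iff k\ge d-1 .$$

**Proof.** Here $m\ge3$, so the density of $\lambda Y_m$ is uniformly continuous on $\mathbb R$. Choose $\varepsilon>0$ such that $e^{-\varepsilon}\ge3/4$ and this density varies by at most $1/4$ over intervals of length $\varepsilon$.

Let $\psi$ be a continuous probability density supported in $(0,\varepsilon)$, and put $\phi(x)=\psi(x)-\psi(x+\varepsilon)$. Then $\phi^*\le1/4$. By Lemma 7, the bounded variable $\phi^+(X)I(\mathcal G_b)-\phi^-(X)$ has mean at most $1/4+o(1)$ under every sampler of rank $k$.

By (3) and Lemma 5(ii), its mean under $P^*$ tends to $\int\psi(x)e^{-x}dx\ge3/4$. This proves the first assertion. The equivalences follow from (1) and Theorem 6. ∎

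When the variance is constant, the samplers of Section 4 are asymptotically optimal.

**Theorem 9** *Assume (A1) and (A2), with $S=T$. Let $k\ge1$ and $m=\max(2,d+1-k)$. Then*
$$\lim_{b\to\infty}R_k(b)=\kappa_m,\qquad \lim_{b\to\infty}\alpha_k(b)=\beta_m ,$$
*where $\kappa_m$ and $\beta_m$ are given by (2).*

**Proof.** By Theorem 6, only the reverse inequalities for $m\ge3$ remain. Recall that $\lambda=1$. Let $\phi\ge0$ be continuous with compact support in $(0,\infty)$. For any $Q$, the definition of $\alpha(Q)$ and the Cauchy–Schwarz inequality give
$$\alpha(Q)\,E^{P^*}[\phi(X);\mathcal G_b]\le E^Q[\phi(X);\mathcal G_b],$$
$$\big(E^{P^*}[\sqrt{\phi(X)};\mathcal G_b]\big)^2\le R(Q)\,E^Q[\phi(X);\mathcal G_b].$$
By Lemma 7, Lemma 5(ii) and (3), for $\phi$ not identically zero,
$$\limsup_{b\to\infty}\alpha_k(b)\le\frac{\phi^*}{\int\phi(x)e^{-x}dx},\qquad \liminf_{b\to\infty} R_k(b)\ge\frac{\big(\int\sqrt{\phi(x)}\,e^{-x}dx\big)^2}{\phi^*}. \tag{12}$$

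If $\phi$ is a probability density supported in $(0,\varepsilon)$, then $\phi^*\le\beta_m$, and the first bound is at most $e^\varepsilon\beta_m$. Letting $\varepsilon\to0$ settles the acceptance probability.

For the second bound, let $a=a_m$ and define
$$\phi_0(x)=\frac{e^{-2x}}{\gamma_m(x+a)^2}=\Gamma(p+1)^2e^{2a}(x+a)^{-2p},\qquad x>0,$$
with $\phi_0(x)=0$ for $x\le0$. By monotone approximation from below, the second inequality in (12) holds for $\phi_0$. By (2),
$$\int\sqrt{\phi_0(x)}\,e^{-x}dx=\kappa_m,\qquad E\phi_0(Y_m-a)=\kappa_m .$$
It remains to show that the continuous function $H(y)=E\phi_0(Y_m-y)$ is maximized at $y=a$.

Since $\phi_0$ decreases on $(0,\infty)$, we have $H(y)\le H(0)$ for $y\le0$. For $y>0$, integration by parts gives
$$H'(y)=\int_0^\infty\phi_0(x)\gamma_m'(x+y)\,dx=\gamma_m(y)\Big[\int_0^\infty|\phi_0'(x)|(1+x/y)^pe^{-x}dx-\phi_0(0+)\Big].$$
The bracket is strictly decreasing in $y$. Differentiating (2) shows that $H'(a)=-K_m'(a)=0$. Hence $H$ increases on $(0,a)$ and decreases afterwards. Thus $\phi_0^*=\kappa_m$, and (12) gives $\liminf R_k(b)\ge\kappa_m$. ∎

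For nonconstant variance and $k\le d-2$, Theorems 6 and 8 give
$$1<\liminf_{b\to\infty} R_k(b)\le\limsup_{b\to\infty} R_k(b)\le\kappa_m .$$
We have not determined the exact limit in that case.

## 6 EXAMPLES

**Example 10** *Let $f$ be homogeneous with unit variance and satisfy (A1) and (A2); for instance, take $C(s,t)=e^{-|s-t|^2}$.*

Table 1 evaluates the constants of Theorem 9. For rank one and $d\ge2$ we have $m=d$. In three dimensions, therefore, the best limiting acceptance probability of a rank one sampler is $\beta_3=\sqrt{2/(\pi e)}$. Controlling one partial derivative as well raises it to one.

Table 1: Optimal constants, rounded to two decimals.

| $m$ | Offset $a_m$ | Relative variance $\kappa_m-1$ | Acceptance probability $\beta_m$ |
|---|---|---|---|
| 2 | 0 | 0 | 1 |
| 3 | 0.19 | 0.23 | 0.48 |
| 4 | 0.61 | 0.51 | 0.37 |
| 5 | 1.08 | 0.75 | 0.31 |

For comparison, the continuous samplers of (Adler, Blanchet, and Liu 2012) and (Li and Liu 2015) use $E_t=\{f(t)>b-a/b\}$ for a fixed $a>0$. The computation of Section 4 applies to this event, with $\nu(x)=(2\pi)^{d/2}e^{x+a}\gamma_{d+2}(x+a)$. On $\mathcal G_b\cap\{|X|\le x_0\}$ it gives
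$$w\,\frac{dQ}{dP}=e^X\gamma_{d+2}(X+a)+o(1).$$
Hence $\liminf R(Q)\ge K_{d+2}(a)\ge\kappa_{d+2}$, whatever the choice of $a$. In dimensions $1$, $2$ and $3$, the limiting relative variance of these samplers is at least about $0.23$, $0.51$ and $0.75$. The optimal rank one values are $0$, $0$ and $0.23$.

**Example 11** *Let $f(t)=\langle Z,t\rangle$ on the unit sphere in $\mathbb R^3$, so that $M=|Z|$.*

The parameter set is not a cube, but the planar phenomenon can be seen here exactly. Choose $\tau$ uniformly and condition on $f(\tau)=b$. By Archimedes' theorem, for fixed $z$ the variable $\langle z,\tau\rangle$ is uniform on $[-|z|,|z|]$. The estimator is therefore
$$L=2\Phi'(b)\,|Z|,\qquad\text{with } |Z|^2=b^2+\chi_2^2 \text{ under the sampler.}$$
It is unbiased for $P(M>b)$, and its relative variance is asymptotic to $b^{-4}$. On the sphere of dimension $d$, the same sampler gives $|Z|^2=b^2+\chi_d^2$. For $d\ge3$ the extra degrees of freedom are the obstruction that Lemma 7 finds in every sampler of rank one.

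## REFERENCES

Adler, R. J. 1981. *The geometry of random fields*. Chichester: Wiley.

Adler, R. J., J. Blanchet, and J. Liu. 2008. Efficient simulation for tail probabilities of Gaussian random fields. In *Proceedings of the 2008 Winter Simulation Conference*.

Adler, R. J., J. Blanchet, and J. Liu. 2012. Efficient Monte Carlo for high excursions of Gaussian random fields. *Annals of Applied Probability* 22:1167–1214.

Borell, C. 1975. The Brunn-Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30:207–216.

Cheng, D., Z. He, and H. Shi. 2026. Distributions for the extent and mass of high excursion clusters of smooth Gaussian random fields. arXiv:2612.00704.

Ehrhard, A. 1983. Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica* 53:281–301.

Li, M., H. Reimann, T. Schorlepp, and G. Stadler. 2026. Beyond exponential tilting: sharp asymptotics and improved importance sampling for rare events. arXiv:2610.27434.

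Li, X., and J. Liu. 2015. Rare-event simulation and efficient discretization for the supremum of Gaussian random fields. *Advances in Applied Probability* 47:787–816.

Li, X., and G. Xu. 2018. Uniformly efficient simulation for extremes of Gaussian random fields. *Journal of Applied Probability* 55:157–178.

Lindgren, G. 1972. Local maxima of Gaussian fields. *Arkiv för Matematik* 10:195–218.

Liu, J., and G. Xu. 2014. On the conditional distributions and the efficient simulations of exponential integrals of Gaussian random fields. *Annals of Applied Probability* 24:1691–1738.

Mercadier, C. 2006. Numerical bounds for the distributions of the maxima of some one- and two-parameter Gaussian processes. *Advances in Applied Probability* 38:149–170.

Owen, A. B., Y. Maximov, and M. Chertkov. 2019. Importance sampling the union of rare events with an application to power systems analysis. *Electronic Journal of Statistics* 13:231–254.

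Talagrand, M. 1987. Regularity of Gaussian processes. *Acta Mathematica* 159:99–149.

Tsirelson, B., I. Ibragimov, and V. Sudakov. 1976. Norms of Gaussian sample functions. In *Proceedings of the Third Japan-USSR Symposium on Probability Theory*, Lecture Notes in Mathematics 550, 20–41.

Wang, Q., A. Katsevich, and S. Tong. 2026. Geometry-informed importance sampling for rare events. arXiv:2610.27442.
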